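\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{auxlemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\const}{\mathrm{const}}

\title{When Does Inspection Depth Identify Relevance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian user scrolls down a ranked list and leaves once her best find stands out from the page. Ma (2026) proposes to learn relevance from her stopping point alone. Since very good and very bad items both end a search, it is not evident that this signal can tell them apart. We determine when it can. With identical users whose cost, outside option, and beliefs are unknown, inspection depth identifies a nonparametric relevance function if and only if some sessions reach rank three. Neither position swaps nor feature overlap across ranks is needed. When users differ in arbitrary bounded ways and pages carry an unobserved quality shock, reaching rank four is sufficient and reaching rank three is not. For a finite log with one free score per item, we give a combinatorial condition that is necessary and sufficient for generic identification. A single list can leave exponentially many score vectors indistinguishable, and one well-placed change to the list separates all of them.
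\end{abstract}

\section{Introduction}

Most search sessions leave a record of how far the user scrolled, even when she clicks nothing and buys nothing. \citet{ma2026} gives this record a structural interpretation. In that model the user pays to inspect items in rank order, learns about the quality of the page as she goes, and follows a \emph{standout rule}: she stops when her best find exceeds her estimate of page quality by a depth-dependent margin. The probability of each stopping point then serves as a likelihood for training a ranker, and it performs well on simulated and real logs.

The same model supplies a reason to doubt that this can work. An excellent item ends the search because the user commits to it. A terrible item ends the search because she gives up on the page. Depth therefore measures how extreme an item is, and a scorer that ranks the worst items first might explain the log as well as the true one. This paper asks whether depth alone determines relevance.

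Our first contribution answers the question for a finite log in which every item has its own score. One list admits up to $2^H$ observationally equivalent score vectors, where $H$ is the number of ranks that a user can get past. The ambiguity disappears when an item is observed after two different sets of predecessors. For almost all scores, this identifies the item and everything displayed above it. We characterize exactly which items a given log identifies. If the user's primitives are unknown, $H+2$ queries with two suitable lists each identify her stopping rule as well.

Our second contribution concerns scorers that are functions of item features. With identical users, depth identifies the scorer precisely when a positive fraction of sessions reach rank three. The logging policy may be deterministic, and different ranks may draw on disjoint parts of the feature space. In Ma's own specification, the inspection cost, the outside option, and the conversion rate are then identified without observing any conversion.

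Our third contribution allows every user to have her own cost, outside option, and beliefs, drawn from an unknown distribution. Depth still identifies the scorer up to an additive constant, provided that some sessions reach rank four. Rank three no longer suffices: we construct a population under which every scorer is indistinguishable from its negative.

Section~\ref{sec:setup} restates the standout rule as a budget on accumulated regret. Section~\ref{sec:finite} treats finite logs, and Section~\ref{sec:features} treats feature-based scorers. All proofs are in the appendix.

\subsection*{Related Literature}

The model, the survival polyhedron, and the depth likelihood are due to \citet{ma2026}, who builds on the search theory of \citet{rothschild1974} and \citet{weitzman1979}. Ma shows that the depth of one session confines its realized relevances to a set. Recovery of the scorer and the primitives is demonstrated there by simulation, and user heterogeneity is left as an extension. To our knowledge, no identification theorem for this likelihood was available.

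The closest identification results concern clicks. \citet{oosterhuis2022} shows that a click model can fit a log perfectly and still misstate relevance. \citet{chen2024} prove that, under the examination hypothesis, relevance is identified if and only if the graph linking bias factors that share an item is connected. \citet{hager2025} extend this analysis to additive two-tower models, where overlapping features can take the place of swaps. In those models an item's click probability does not depend on the relevance of the items above it. In the standout model its effect on depth does, and this interaction gives identification even when no two ranks are linked.

In econometrics, \citet{greminger2022} recovers stopping probabilities from position effects in clicks, which is the reverse of our problem. \citet{elbers1982} and \citet{abbring2012} identify duration models with unobserved heterogeneity from variation in a covariate index that moves the duration monotonically. Here the effect of a score on survival is nonmonotone, so even its direction has to be established.

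Three ideas are borrowed. The regret statistic of Section~\ref{sec:setup} is a mirror image of the total time on test used in life testing \citep{epstein1953}. The principle that unique reconstruction requires redundant equations is familiar from graph realization \citep{hendrickson1992}. The dimension count behind Proposition~\ref{prop:unknown} adapts an argument of \citet{sontag2002}.

\subsection*{Research Limitation}

We keep Ma's assumption that relevance equals the score plus an independent Gaussian residual, and the proofs depend on it. The results concern population distributions and give no sample sizes. With heterogeneous users we identify the scorer but not the distribution of user types.

Except in Corollary~\ref{cor:primitives}, we treat the user's beliefs as free parameters. Ma's estimator ties them to moments of the fitted scores and requires average scores to fall with rank. Our positive results remain valid under these restrictions. Our negative results describe what depth reveals without them.

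\section{Basic Setup}\label{sec:setup}

A page displays $N$ items with relevances $x_1,\dots,x_N$. The user has an outside option $x_b$ and pays $c>0$ per inspection. She believes that $x_i$ is the sum of a page mean $\mu\sim\mathcal N(m_0,v_0)$, a known rank shift $\alpha_i$, and independent Gaussian noise of variance $\sigma_\eta^2$. Write $\nu:=\sigma_\eta^2/v_0$. After $t$ inspections, her best option and her posterior mean are
\[
M_t=\max\{x_b,x_1,\dots,x_t\},\qquad m_t=\frac{\nu m_0+\sum_{i\le t}(x_i-\alpha_i)}{\nu+t}.
\]
She always inspects rank $1$, and she continues past rank $t<N$ if and only if $M_t-m_t<\alpha_{t+1}+\kappa_t$. \citet{ma2026} proves that the optimal and the myopic policies both have this form, with deterministic margins $\kappa_t$. We allow arbitrary margins. The \emph{inspection depth} $T$ is the last rank she inspects.

The analyst observes the page and $T$. In the analyst's model, the $x_i$ are independent with $x_i\sim\mathcal N(z_i,1)$, where $z_i$ is the \emph{score} of the item at rank $i$. The unit variance fixes the scale of relevance. Until we introduce heterogeneous users, we fix its origin by setting $x_b=0$. Throughout, $\phi$ is the standard Gaussian density in the relevant dimension, and a prime marks an object of a competing model.

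\subsection*{The Regret Budget}

Define the \emph{regret} $Y_t$ and the \emph{budget} $b_t$ by
\begin{equation}\label{eq:budget}
Y_t:=\nu M_t+\sum_{i\le t}(M_t-x_i),\qquad
b_t:=(\nu+t)(\alpha_{t+1}+\kappa_t)-\sum_{i\le t}\alpha_i+\nu(m_0-x_b).
\end{equation}
The regret adds up how far each option seen so far falls short of the best one, with the outside option counted $\nu$ times. Let the \emph{horizon} $H$ be the largest $t\in\{0,\dots,N-1\}$ such that $b_1,\dots,b_t$ are all positive.

\begin{lemma}[Regret Budget]\label{lem:budget}
The user continues past rank $t<N$ if and only if $Y_t<b_t$. The regret starts at $Y_0=0$ and never falls:
\begin{equation}\label{eq:increment}
Y_t-Y_{t-1}=(M_{t-1}-x_t)^++(\nu+t-1)(x_t-M_{t-1})^+.
\end{equation}
Consequently $T\le H+1$, and for $1\le t\le H$,
\[
\Pr(T>t)=S_t(z_1,\dots,z_t):=\int_{K_t}\phi(x-z)\,dx>0,
\]
where $K_t:=\{x\in\R^t:Y_s\le b_s\text{ for }1\le s\le t\}$ is a compact convex polytope with the origin in its interior.
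\end{lemma}

The horizon can therefore be read off the support of $T$, and scores below rank $H$ have no effect on depth. The user's primitives matter only through
\[
\theta:=(\nu,b_1,\dots,b_H)\in(0,\infty)^{H+1}.
\]

\paragraph{The first two ranks.} The region $K_1=[-b_1,b_1/\nu]$ is an interval, so $S_1$ reveals only the distance from $z_1$ to its midpoint. The region $K_2$ is a polygon. Its upper boundary is a single edge, on which the second item is the standout. Its lower boundary has two edges, because a disappointed user may fall back on either the first item or her outside option. Hence the reflection of $K_2$ through a point is never the survival region of another user. This asymmetry is the reason depth can distinguish good from bad. The difficulty is that the analyst does not know the scores and so cannot simply trace out $K_2$.

\section{Identification from a Finite Log}\label{sec:finite}

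A \emph{log} is a finite collection of lists, each consisting of distinct items, together with the distribution of $T$ for each list. A \emph{prefix} is a sequence of between $1$ and $H$ distinct items. It is \emph{logged} if some list begins with it. Let $I$ be the set of items in logged prefixes, and let $z\in\R^I$ collect their scores. For a prefix $P$ of length $t$, write $S_P(z)$ for $S_t$ evaluated at the scores of $P$. The log reveals $S_P(z)$ for every logged $P$, and nothing more.

\subsection*{Pivots and Anchored Items}

Some prefixes carry the same information. Call rank $s\le t$ \emph{binding at depth $t$} if $b_s<b_j$ for all $s<j\le t$. In particular, $t$ itself is binding. Because regret never falls, only the binding ranks constrain $K_t$. Two prefixes are \emph{equivalent} if they have the same length $t$ and, for every $s$ binding at depth $t$, the same set of items in their first $s$ places. Equivalence refers to the true $\theta$. Prefixes with different sets of items are never equivalent.

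An item is a \emph{pivot} if two inequivalent logged prefixes end in it. An item is \emph{anchored} if it belongs to a logged prefix that ends in a pivot.

The key step is to show that a pivot leaves no room for a systematic error in the scores. Let $\theta$ and $\theta'$ have the same horizon. An \emph{alias map} for a collection of prefixes is a real-analytic map $\psi$ from an open box in $\R^I$ to $\R^I$ such that
\[
S_R(z)=S'_R(\psi(z))
\]
on the box, for each of these prefixes and each of their initial segments $R$.

\begin{lemma}[Pivot Rigidity]\label{lem:rigidity}
Let $P$ and $Q$ be inequivalent prefixes that end in the same item, and let $t$ be the larger of their lengths. If $\psi$ is an alias map for $P$ and $Q$, then $\psi_e(z)=z_e$ for every item $e$ of $P$ or $Q$, and $(\nu',b_1',\dots,b_t')=(\nu,b_1,\dots,b_t)$.
\end{lemma}

The proof continues the equations analytically until the pivot's score is infinitely good or infinitely bad. A user survives an extremely bad item only if all earlier items were close to her outside option. She survives an extremely good one only if the earlier items had raised her expectations as far as her budgets allow. Comparing these two limits across $P$ and $Q$ yields a linear relation between true and competing scores, which then propagates up the list.

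\subsection*{A Known User}

Suppose first that $\theta$ is known. An \emph{alias} of $z$ is any $z'\in\R^I$, including $z$ itself, that generates the same log.

\begin{proposition}[Identified Items]\label{prop:known}
Fix $\theta$ and a collection of lists, and let $k$ be the number of unanchored items in $I$.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every $z$, all aliases of $z$ agree on the anchored items.
\item[(b)] Almost every $z$ has at most $2^k$ aliases, and at least two if $k\ge1$.
\item[(c)] In some nonempty open set, almost every $z$ has exactly $2^k$ aliases, and no unanchored item has the same score in all of them.
\end{enumerate}
In particular, the scores are generically identified if and only if every item is anchored.
\end{proposition}

A single list has no pivot and can have $2^H$ aliases. When $H\ge2$, one more list can anchor every item. It is enough to swap ranks $H-1$ and $H$. It is also enough to replace the top item by a new one, although no item then appears at two different ranks. Placement matters: if the budgets decrease with rank, swapping the top two items anchors only those two.

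The exceptional null set cannot be dropped. Let $H=2$, $\nu=1$, and $b_1\ge b_2$, and show two items at the top in both orders. Both are pivots. Yet $S_1$ is even and $S_2$ is symmetric in its arguments, so the scores $(a,-a)$ and $(-a,a)$ generate the same log.

\subsection*{An Unknown User}

When $\theta$ is unknown, it can be learned across queries. We regard a \emph{query} as a group of lists whose items appear in no other group.

\begin{proposition}[Identified Stopping Rule]\label{prop:unknown}
Fix $\theta$. Suppose that at least $H+2$ queries each have a logged prefix of length $H$ that ends in a pivot. Then, for almost every $z$, every pair $(\theta',z')$ that generates the same log has $\theta'=\theta$. The conclusions of Proposition~\ref{prop:known} therefore hold with $\theta$ unknown.
\end{proposition}

The number $H+2$ is within one of the best possible. Let $b_1>\dots>b_H$, and take $H$ queries, each consisting of a list and its swap at ranks $H-1$ and $H$. Each query has $H$ scores and $H+1$ distinct survival functions, so there is one more unknown than there are equations. By the constant rank theorem, almost every such $(\theta,z)$ lies on a curve of observationally equivalent points.

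\section{Identification from Features}\label{sec:features}

In applications, the score is a function $z_i=\F(\w_i)$ of the features $\w_i$ of the item at rank $i$. The analyst observes the distribution of $T$ given the features of the page. We require only measurability of a competing scorer $\F'$, so the results apply to any network architecture. Features shared by the whole page, such as those of the query, are held fixed, and the results apply to each of their values.

\subsection*{Identical Users}

\begin{assumption}[Varying Pages]\label{assn:vary}
The law of $(\w_1,\dots,\w_H)$ is absolutely continuous with respect to a product $\pi_1\otimes\dots\otimes\pi_H$ of probability measures, and $\F(\w)$ has a Lebesgue density under each $\pi_i$.
\end{assumption}

The first condition holds whenever the page is chosen and ordered, by any rule, from a finite pool of iid candidates. It also allows the $\pi_i$ to have disjoint supports.

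\begin{proposition}[Rank Three]\label{prop:three}
Let Assumption~\ref{assn:vary} hold.
\begin{enumerate}
\item[(a)] If $\Pr(T\ge3)>0$, then every $(\theta',\F')$ that generates the same conditional distribution of depth satisfies $\theta'=\theta$ and $\F'(\w_i)=\F(\w_i)$ almost surely for all $i\le H$.
\item[(b)] If $\Pr(T\ge3)=0$, then for some constant $a$ the reversed scorer $a-\F$ generates the same conditional distribution with the same user.
\end{enumerate}
\end{proposition}

This sharpens the winner's curse of \citet{ma2026}, under which a sufficiently reliable ranker confines every session to rank one. Depth loses the direction of relevance as soon as sessions are confined to the first two ranks.

\begin{corollary}[Conversions and Primitives]\label{cor:primitives}
In case (a), suppose also that the law of each $\w_i$, $i\le N$, is absolutely continuous with respect to that of $\w_1$. Then depth identifies the joint distribution of depth and terminal choice given the features. If, in addition, the user is myopic and her beliefs $(\{\alpha_i\},v_0,\sigma_\eta)$ are known translation-invariant functionals of the distribution of scores, then depth identifies $c$ and $x_b-m_0$.
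\end{corollary}

Ma's moment calibration is of this kind, and Ma's full-information simulation design meets the remaining conditions. One short session does not reveal whether its user left satisfied or disappointed. Across varying pages, however, depth reveals how often each outcome occurs.

\subsection*{Heterogeneous Users}

We now let the stopping rule vary across sessions. Each user measures regret from her own outside option, so the origin of the scores is no longer fixed.

\begin{assumption}[Heterogeneous Population]\label{assn:hetero}
Each session draws a user type $(x_b,\nu,b_1,\dots,b_{N-1})$ and a page shock that is added to every relevance. The type, the shock, the features, and the Gaussian residuals are mutually independent. The outside option and the budgets are bounded, and $\nu>0$. The laws of the type and the shock are otherwise arbitrary and unknown.
\end{assumption}

This covers mixtures of optimal and myopic users and randomly perturbed margins. It also covers users who quit at a random rank for unrelated reasons, since such a user has a nonpositive budget at that rank.

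\begin{assumption}[Sorted Pool]\label{assn:pool}
The page is formed by drawing $N$ iid pairs $(\w,\zeta)$ and sorting them in decreasing order of the incumbent score $\zeta$. Neither $\zeta$ nor $\F(\w)$ has an atom.
\end{assumption}

The incumbent score may be a noisy or a deterministic function of the features, and it need not be related to $\F$.

\begin{proposition}[Rank Four]\label{prop:four}
Let Assumptions~\ref{assn:hetero} and~\ref{assn:pool} hold.
\begin{enumerate}
\item[(a)] Suppose $\Pr(T\ge4)>0$. If a scorer $\F'$ and a population satisfying Assumption~\ref{assn:hetero} generate the same conditional distribution of depth, then $\F'(\w)-\F(\w)$ is almost surely constant.
\item[(b)] For every $N\ge3$, there is a population of optimizing users with $\Pr(T\ge3)>0$ under which $\F$ and $-\F$ generate the same conditional distribution of depth, for every $\F$.
\end{enumerate}
\end{proposition}

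Part (b) holds because a mixture of asymmetric polygons, shifted by different outside options, can be symmetric. With three inspected items there is an asymmetry that no such shift removes. For a user who continues past rank three, the third item can fall as much as $b_3$ below the average of the first two, but it can exceed that average by at most $b_3/2$. A complex-analytic argument shows that a competing scorer must be an affine function of the true one, and this asymmetry rules out a negative slope. The proof of part (a) uses only one bit per session, namely whether the user reached rank four.

\section{Summary}

The standout rule stops a search when accumulated regret exhausts a budget. Good and bad items both add to regret, so the depth distribution of one list leaves each score with a twofold ambiguity. Observing an item after different predecessors generically resolves the ambiguity for that item and all items above it. For feature-based scorers, this variation is already present in ordinary logs. Sessions that reach rank three identify relevance when users are identical, and sessions that reach rank four identify it when they are not. It remains open how many sessions are needed and whether the Gaussian residual can be replaced by an unknown distribution.

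\appendix
\numberwithin{equation}{section}

\section{Auxiliary Lemmas and Proofs}

We use two standard facts without comment. A real-analytic function on a connected open set vanishes identically if it vanishes on a set that is not null. The convolution of a bounded function with $\phi$ extends to an entire function and determines the bounded function almost everywhere. Lemma~\ref{lem:budget} is proved below without the auxiliary lemmas.

For a fixed $t\le H$, put $\underline b_0:=0$ and $\underline b_s:=\min_{s\le j\le t}b_j$, and define
\[
u_s:=\sum_{j=1}^s\frac{\underline b_j-\underline b_{j-1}}{\nu+j-1},\qquad
v^+:=(u_1,\dots,u_t),\qquad v^-:=(0,\dots,0,-b_t).
\]
For a prefix $P$ of length $t$ with item $e$ at rank $s$, write $u_{P,e}:=u_s$ and $v^\pm_{P,e}:=v_s^\pm$. Set $u_{P,e}:=0$ if $e$ is not in $P$.

\begin{auxlemma}[Two Vertices]\label{aux:vertices}
(a) The coordinate $x_t$ has the unique maximizer $v^+$ and the unique minimizer $v^-$ on $K_t$.
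(b) For prefixes $P$ and $Q$ ending in the same item $d$, the following conditions imply one another: $P$ and $Q$ are equivalent; $S_P\equiv S_Q$; and $u_{P,e}=u_{Q,e}$ for all $e\ne d$.
\end{auxlemma}

\begin{proof}
(a) On $K_t$ we have $Y_s\le\underline b_s$, since regret never falls. By \eqref{eq:increment}, $x_t\ge M_{t-1}+Y_{t-1}-Y_t\ge-b_t$, with equality exactly at $v^-$. Also,
\[
x_t\le M_t\le\sum_{s\le t}\frac{Y_s-Y_{s-1}}{\nu+s-1}
=\sum_{s<t}\frac{Y_s}{(\nu+s-1)(\nu+s)}+\frac{Y_t}{\nu+t-1}\le u_t.
\]
Equality holds exactly when $x_s\ge M_{s-1}$ and $Y_s=\underline b_s$ for all $s$, that is, at $v^+$.

(b) Equivalence implies $S_P\equiv S_Q$, because only binding ranks constrain $K_t$ and $Y_s$ is symmetric in $x_1,\dots,x_s$. Suppose $S_P\equiv S_Q$. The prefixes contain the same items, since $S_P$ tends to zero when the score of one of its items diverges. Their polytopes then coincide, and so do the maximizers of $x_d$. This gives the third condition. Finally, $0<u_1\le\dots\le u_t$, and $u_s<u_{s+1}$ exactly when $s$ is binding. The third condition therefore forces the same items, and the same first $s$ items for every binding $s$.
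\end{proof}

Partition $(0,\infty)^{H+1}$ into finitely many \emph{cells} according to the ordering of $b_1,\dots,b_H$, including ties. Each cell is an open subset of a linear space of dimension at most $H+1$.

\begin{auxlemma}[Survival Function]\label{aux:survival}
Let $t\le H$, $y\in\R^{t-1}$, and $f(s):=S_t(y,s)$.
\begin{enumerate}
\item[(a)] For each sign $\epsilon$ there is a constant $C^\epsilon>0$, independent of $y$, such that
\begin{equation}\label{eq:tail}
f(s)\sim C^\epsilon|s|^{-t}\exp\bigl(-\tfrac12\|(y,s)-v^\epsilon\|^2\bigr)\qquad\text{as }s\to\epsilon\infty.
\end{equation}
\item[(b)] The function $f$ has exactly one critical point, and its second derivative there is negative.
\item[(c)] For $\theta$ in a given cell, $S_t$ is jointly analytic in $\theta$ and the scores.
\end{enumerate}
\end{auxlemma}

\begin{proof}
(a) Let $z=(y,s)$ and substitute $x=v^\epsilon+\xi/|s|$. Then
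\[
\frac{|s|^tf(s)}{\phi(z-v^\epsilon)}=\int_{|s|(K_t-v^\epsilon)}\exp\Bigl(\frac{(z-v^\epsilon)\cdot\xi}{|s|}-\frac{\|\xi\|^2}{2s^2}\Bigr)d\xi.
\]
The domain increases to the tangent cone at $v^\epsilon$, and the integrand tends to $\exp(\epsilon\xi_t)$. By Lemma~\ref{aux:vertices}(a), $\epsilon\xi_t\le-\delta\|\xi\|$ on that cone for some $\delta>0$. For large $|s|$ the integrand is thus at most $\exp(-\delta\|\xi\|/2)$, and dominated convergence applies.

(b) We have $f=h*\phi$, where $h(x):=\int\one_{K_t}(\xi,x)\phi(\xi-y)\,d\xi$ is bounded and compactly supported. Marginals of log-concave functions are log-concave \citep{prekopa1973}, so $h$ is unimodal. Let $x_0$ be a mode. Then
\[
\exp(s^2/2-sx_0)\,\partial_sf(s)=\int\exp\bigl(s(x-x_0)\bigr)\phi(x)\,dh(x).
\]
The right side has a strictly negative derivative, since $(x-x_0)\,dh(x)$ is a nonzero, nonpositive measure. So $\partial_sf$ has at most one zero, and $\partial_s^2f<0$ there. A zero exists by (a).

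(c) Split $K_t$ into $2^t$ pieces according to the signs of $x_s-M_{s-1}$. On each piece, \eqref{eq:increment} expresses $x$ as an invertible linear function of $(Y_1,\dots,Y_t)$ with coefficients analytic in $\nu$. The new domain is $\{0\le Y_1\le\dots\le Y_t,\ Y_s\le b_s\text{ for all }s\}$. Split it according to which gap between consecutive distinct values among $0,b_1,\dots,b_t$ contains each $Y_s$, and rescale each gap to unit length. Within a cell, this writes $S_t$ as a finite sum of integrals of analytic functions over fixed compact sets.
\end{proof}

\begin{auxlemma}[Propagation]\label{aux:propagation}
Let $\psi$ be an alias map for the prefix $R=(1,\dots,k)$.
\begin{enumerate}
\item[(a)] For $j\le k$, $\psi_j$ depends only on $z_1,\dots,z_j$, and $\partial_j\psi_j\not\equiv0$.
\item[(b)] If $\partial_k\psi_k$ is a constant $\lambda$, then $\lambda=\pm1$ and there are constants $a_j$ such that $\psi_j=\lambda z_j+a_j$ and $K'_j=\lambda K_j+(a_1,\dots,a_j)$ for all $j\le k$.
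\item[(c)] If in (b) also $k\ge2$, then $\psi_j=z_j$ for all $j\le k$ and $(\nu',b'_1,\dots,b'_k)=(\nu,b_1,\dots,b_k)$.
\end{enumerate}
\end{auxlemma}

\begin{proof}
(a) The Jacobian of $(S_1,\dots,S_k)$ in $z_1,\dots,z_k$ is triangular, and it is invertible on a dense set by Lemma~\ref{aux:survival}(b). On that set, the chain rule shows that the Jacobians of $(S_1',\dots,S_k')$ at $\psi(z)$ and of $(\psi_1,\dots,\psi_k)$ in $z_1,\dots,z_k$ are invertible too. Differentiating the alias equations in a score outside $R$ then shows that $\psi_1,\dots,\psi_k$ do not depend on it. Applying this to each initial segment gives both claims.

(b) Let $y=(z_1,\dots,z_{k-1})$ and write $\psi_k=\lambda z_k+a(y)$, where $\lambda\neq0$ by (a). By analyticity,
\[
S_k(y,s)=S'_k\bigl(\psi_1(y),\dots,\psi_{k-1}(y),\lambda s+a(y)\bigr)\qquad\text{for all }s\in\R.
\]
Take logarithms, apply \eqref{eq:tail} as $s\to\epsilon\infty$, and compare the coefficients of $s^2$, $s$, and $1$. The first comparison gives $\lambda=\pm1$. The second gives $a(y)=v_k'^{\,\lambda\epsilon}-\lambda v_k^\epsilon$, a constant. The third gives
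\[
\sum_{j<k}(z_j-v_j^\epsilon)^2=\sum_{j<k}(\psi_j-v_j'^{\,\lambda\epsilon})^2+\const.
\]
Subtracting the identities for the two signs yields $\sum_{j<k}u_jz_j=\lambda\sum_{j<k}u'_j\psi_j+\const$. If $k\ge2$, differentiating in $z_{k-1}$ shows that $\partial_{k-1}\psi_{k-1}$ is a constant with the sign of $\lambda$. By induction on $k$, $\psi_j=\lambda z_j+a_j$ for all $j$. The alias equations now extend to all real scores, and deconvolution gives the relation between $K_j$ and $K'_j$.

(c) The nonvertical edges of $K_2$ lie on the lines where one of
\[
-x_1-x_2,\qquad(\nu+1)x_1-x_2,\qquad(\nu+1)x_2-x_1
\]
equals $b_2$. The first two give lower edges, which meet at $(0,-b_2)$. The third gives the only upper edge. The same holds for $K'_2$, so $\lambda=1$. Comparing the lowest vertices of $K_k$ and $K_k'$ gives $a_j=0$ for $j<k$. Hence $K'_j=K_j$ for $j<k$, which gives $\nu'=\nu$ and $b'_j=b_j$. Finally, the section of $K_k$ at $x_1=\dots=x_{k-1}=0$ is $[-b_k,b_k/(\nu+k-1)]$. Its translate by $a_k$ is the corresponding section of $K_k'$, so $b'_k=b_k$ and $a_k=0$.
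\end{proof}

Let $\Theta$ be an open subset of $\R^r$, or a single point if $r=0$. Call a subset of $\Theta\times\R^n$ \emph{thin} if it is covered by countably many sets $\{(\theta',z)\in U\times V:g(\theta',z)=0\}$, where $U$ is open, $V$ is an open box, $g$ is analytic, and $g(\theta',\cdot)\not\equiv0$ for every $\theta'\in U$.

\begin{auxlemma}[Dimension Count]\label{aux:count}
If $Z_i\subset\Theta\times\R^{n_i}$ is thin for $i=1,\dots,r+1$, then for almost every $(z^1,\dots,z^{r+1})$ there is no $\theta'$ with $(\theta',z^i)\in Z_i$ for all $i$.
\end{auxlemma}

\begin{proof}
Each zero of $g(\theta',\cdot)$ has finite order. Hence $g$ or one of its partial derivatives in $z$ vanishes there with a nonzero gradient in $z$. The tuples $(\theta',z^1,\dots,z^{r+1})$ in question are therefore covered by countably many sets of the form $\{g_i(\theta',z^i)=0,\ \nabla_{z^i}g_i\ne0\text{ for all }i\}$. On such a set the $r+1$ gradients are linearly independent, so it is a manifold of dimension $\sum_in_i-1$. Its projection to the score coordinates is null.
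\end{proof}

\subsection{Proof of Lemma~\ref{lem:budget}}

With $x_b=0$, the formula for $m_t$ gives $(\nu+t)(M_t-m_t)=Y_t-\nu m_0+\sum_{i\le t}\alpha_i$, which proves the first claim. Write $Y_t=(\nu+t)M_t-\sum_{i\le t}x_i$. Considering the cases $M_t=M_{t-1}$ and $M_t=x_t$ gives \eqref{eq:increment}. Since $Y_t\ge0$, no user continues past a nonpositive budget. Each $Y_t$ is a maximum of linear forms and is positive away from the origin of $\R^t$. Thus, for $t\le H$, $K_t$ is a compact convex polytope whose interior contains the origin and is the event $\{T>t\}$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rigidity}}

Let $d$ be the common last item, and let $P$ have length $t$. Then $t\ge2$, and we use induction on $t$. Write $P^-$ and $Q^-$ for the prefixes with $d$ removed, and $A$ for the set of their items. By Lemma~\ref{aux:propagation}(a), $\psi_A$ depends only on $z_A$, and $\psi_d$ only on $(z_A,z_d)$. Define
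\[
G^\epsilon(z):=\sum_{e\in P^-}(z_e-v^\epsilon_{P,e})^2-\sum_{e\in Q^-}(z_e-v^\epsilon_{Q,e})^2,\qquad
\ell(z):=\sum_{e\in A}(u_{P,e}-u_{Q,e})z_e.
\]
Then $G^--G^+=2\ell+\const$, and $\ell\ne0$ by Lemma~\ref{aux:vertices}(b).

\paragraph{Step 1: Continuation in the pivot's score.}
Fix $z_A$, and let $f(s):=S_P(z_A,s)$ and $\tilde f(s'):=S'_P(\psi_A(z_A),s')$. Let $s^*$ maximize $f$. By Lemma~\ref{aux:survival},
\[
\omega(s):=\operatorname{sign}(s-s^*)\sqrt{\log\max f-\log f(s)}
\]
is an increasing analytic diffeomorphism of $\R$. Define $\tilde\omega$ from $\tilde f$ in the same way. The equation $f(s)=\tilde f(s')$ becomes
\[
\omega(s)^2-\tilde\omega(s')^2=\Delta:=\log\max f-\log\max\tilde f.
\]
Its solutions form two analytic curves, which are the branches of a hyperbola if $\Delta\ne0$ and two lines if $\Delta=0$. The graph of $z_d\mapsto\psi_d$ contains an arc of one of these curves. The alias equation for $Q$ holds on this arc, and hence on the whole curve.

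At each of the curve's two ends, $(s,s')\to(\epsilon\infty,\epsilon'\infty)$ for some signs $\epsilon$ and $\epsilon'$. Between the ends, only $\epsilon$ changes if $\Delta<0$, only $\epsilon'$ changes if $\Delta>0$, and both change if $\Delta=0$.

\paragraph{Step 2: The limit at an end.}
Fix an end. For $R\in\{P,Q\}$, put $X_R:=\epsilon(s-v^\epsilon_{R,d})$ and $X'_R:=\epsilon'(s'-v'^{\,\epsilon'}_{R,d})$. Applying \eqref{eq:tail} to the equation for $R$ shows first that $|s'/s|\to1$, and then that
\[
X_R^2-X_R'^2\ \longrightarrow\ \sum_{e\in R^-}\bigl[(\psi_e-v'^{\,\epsilon'}_{R,e})^2-(z_e-v^\epsilon_{R,e})^2\bigr]+\const,
\]
where the constant does not depend on $z_A$. In particular, $X_R-X_R'\to0$. The differences $X_P-X_Q$ and $X'_P-X'_Q$ are constant along the curve, so they have a common value $\delta$. Therefore
\[
(X_P^2-X_P'^2)-(X_Q^2-X_Q'^2)=2\delta(X_Q-X'_Q)\to0.
\]
The limits for $P$ and $Q$ thus agree, which means that
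\begin{equation}\label{eq:end}
G^\epsilon(z)=G'^{\,\epsilon'}(\psi(z))+\const.
\end{equation}
There are finitely many sign patterns for the two ends, so one pattern occurs on a set $E$ of values of $z_A$ that is not null. By analyticity, \eqref{eq:end} holds on the whole box for both ends of that pattern.

\paragraph{Step 3: Both signs change.}
Subtract the two instances of \eqref{eq:end}. If only $\epsilon$ changes, then $\ell$ is constant on the box, which is false.

If only $\epsilon'$ changes, then $\ell'\circ\psi$ is constant. List the items of $P^-$ in order, followed by the remaining items of $Q^-$ in order. By Lemma~\ref{aux:propagation}(a), $\psi_A$ is triangular in this order and no diagonal derivative vanishes identically. Hence $\ell'=0$, and Lemma~\ref{aux:vertices}(b) gives $S'_P\equiv S'_Q$. The alias equations then give $S_P\equiv S_Q$, which contradicts inequivalence.

So both signs change. Thus $\Delta=0$ on $E$, and the curve is $\tilde\omega=\lambda\omega$ for a fixed $\lambda=\pm1$. Identity \eqref{eq:end} holds with $\epsilon'=\lambda\epsilon$ for both signs, and
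\begin{equation}\label{eq:linear}
\ell(z)=\lambda\,\ell'(\psi(z))+\const.
\end{equation}

\paragraph{Step 4: The predecessors in $P$.}
We claim that $\psi$ fixes the scores of $P^-$ and that the parameters $\nu,b_1,\dots,b_{t-1}$ agree. Let $e$ be the last item of $P^-$.

Suppose first that $e\in Q^-$, and let $Q_e$ be the initial segment of $Q$ ending in $e$. Suppose $Q_e$ were equivalent to $P^-$. Then $Q_e=Q^-$, and $Q$ would be equivalent to $P$, because a rank $s<t$ that binds at depth $t$ also binds at depth $t-1$. So $P^-$ and $Q_e$ are inequivalent, and the induction hypothesis proves the claim. In particular, this case cannot arise when $t=2$.

Suppose now that $e\notin Q^-$. Then $\psi_e$ is the only coordinate of $\psi_A$ that depends on $z_e$. Differentiating \eqref{eq:linear} gives $\partial_e\psi_e=\lambda u_{P,e}/u'_{P,e}$. If $t\ge3$, Lemma~\ref{aux:propagation}(c) proves the claim.

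If $t=2$, Lemma~\ref{aux:propagation}(b) gives $\psi_e=\lambda z_e+a$ and $K'_1=\lambda K_1+a$. Differentiating \eqref{eq:end} for $\epsilon=-$ in $z_e$ gives $a=v'^{\,-\lambda}_{P,e}$. If $\lambda=1$, then $a=0$ and $K_1'=K_1$, which proves the claim. If $\lambda=-1$, then $a=\min(b_1',b_2')/\nu'$, so $x_1\le a$ on $K'_2$. Since $e\notin Q$, $\psi_d$ does not depend on $z_e$. We can therefore deconvolve $S_2(z_e,z_d)=S_2'(a-z_e,\psi_d)$ in $z_e$. This gives, for almost every $x_1$,
\[
\int\one_{K_2}(x_1,x_2)\phi(x_2-z_d)\,dx_2=\int\one_{K'_2}(a-x_1,x_2)\phi(x_2-\psi_d)\,dx_2.
\]
The left side is positive near $x_1=0$, while the right side vanishes for $x_1<0$. So $\lambda=-1$ is impossible.

\paragraph{Step 5: The pivot and the prefix $Q$.}
The function $S_t$ is strictly increasing in $b_t$, since raising $b_t$ enlarges $K_t$. By Step~4, the equality $\max f=\max\tilde f$ on $E$ therefore forces $b'_t=b_t$. Hence $\tilde f=f$ and $\ell'=\ell$.

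If some item of $P^-$ is not in $Q^-$, differentiating \eqref{eq:linear} in its score gives $\lambda=1$. Otherwise $A$ consists of the items of $P^-$, because $Q$ is no longer than $P$. Then \eqref{eq:linear} reads $\ell=\lambda\ell+\const$, and again $\lambda=1$. The curve is thus the diagonal, so $\psi_d=z_d$ for $z_A\in E$, and hence everywhere. If $Q$ has length at least two, Lemma~\ref{aux:propagation}(c) now shows that $\psi$ fixes all of its scores. \hfill$\square$

\subsection{Proof of Propositions~\ref{prop:known} and~\ref{prop:unknown}}

A competing model has the same horizon, by Lemma~\ref{lem:budget}. Call $(\theta',z,z')$ a \emph{solution} if $S_R(z)=S'_R(z')$ for all logged prefixes $R$. We treat two settings together. In the first, $\Theta=\{\theta\}$, and a triple is \emph{bad} if $z'_e\ne z_e$ for some anchored item $e$. In the second, $\Theta$ is a cell, the log is one query with a prefix of length $H$ ending in a pivot, and a triple is \emph{bad} if $\theta'\ne\theta$. In both settings, being bad is an open condition.

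\paragraph{Step 1: The pairs $(\theta',z)$ that occur in bad solutions form a thin set.}
For each item $e$, choose a shortest logged prefix $R_e$ ending in $e$. Order the items by the length of $R_e$. Every other item of $R_e$ precedes $e$, so the equations for the $R_e$ form a triangular system. The pairs with $\partial_eS_{R_e}(z)=0$ for some $e$ form a thin set, and we discard them.

Classify the remaining bad solutions by the first item $e$, if any, at which $\partial_eS'_{R_e}(z')=0$. Every open cover of a subset of Euclidean space has a countable subcover. It therefore suffices to show that each solution has a neighborhood in which the solutions of its class give a thin set of pairs.

Suppose there is such a first item $e$. By the implicit function theorem and Lemma~\ref{aux:survival}(c), the competing scores of the earlier items are locally analytic functions of $\theta'$ and the true scores of those items. By Lemma~\ref{aux:survival}(b), so is the maximum of $S'_{R_e}$ over $z_e'$. Let $g$ be $S_{R_e}(z)$ minus this maximum. Then $g$ vanishes at all nearby solutions of the class, and $\partial_eg=\partial_eS_{R_e}\ne0$.

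Suppose there is no such item. Then the triangular system has a unique local solution $z'=\Psi(\theta',z)$, analytic on a product $U\times V$ with $V$ a box. Shrink $U\times V$ until every triple $(\theta',z,\Psi(\theta',z))$ is bad, and put
\[
g(\theta',z):=\sum_{R\text{ logged}}\bigl(S_R(z)-S'_R(\Psi(\theta',z))\bigr)^2.
\]
All nearby solutions have $g=0$. If $g(\theta',\cdot)\equiv0$ for some $\theta'\in U$, then $\Psi(\theta',\cdot)$ is an alias map for all logged prefixes. For any logged prefix ending in a pivot, an inequivalent one ends in the same pivot. Lemma~\ref{lem:rigidity} then contradicts badness. This proves the claim.

\paragraph{Step 2: Identification.}
In the first setting, Lemma~\ref{aux:count} with $r=0$ proves Proposition~\ref{prop:known}(a). In the second, apply Lemma~\ref{aux:count} to each cell, of dimension $r\le H+1$, using $r+1$ of the given queries. Since there are finitely many cells, Proposition~\ref{prop:unknown} follows.

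\paragraph{Step 3: Counting aliases.}
A logged prefix that ends in an anchored item $e$ contains only anchored items. This holds by definition if $e$ is a pivot. Otherwise all logged prefixes ending in $e$ have the same items, and one of them is an initial segment of a prefix that ends in a pivot.

Set the anchored scores to their true values. The equations that remain are those of prefixes ending in unanchored items. Such an item $e$ is not a pivot, so it contributes just one equation, that of $R_e$. These equations are triangular, and each has at most two roots by Lemma~\ref{aux:survival}. With part (a), this gives at most $2^k$ aliases. The last unanchored item enters no equation but its own. That equation has a second root unless the true score is at the peak, which happens only on a null set. This proves part (b).

For part (c), choose the unanchored scores in order. Take each $z_e$ so large that $S_{R_e}(z)$ lies strictly below the peak value for every one of the finitely many partial solutions constructed so far. Each partial solution then extends by two distinct simple roots. This produces $2^k$ aliases, which persist near $z$ by the implicit function theorem. \hfill$\square$

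\subsection{Proof of Proposition~\ref{prop:three}}

By Lemma~\ref{lem:budget}, $\Pr(T\ge3)>0$ if and only if $H\ge2$. If $H=0$, depth is constant. If $H=1$, its law depends only on $S_1(z_1)$, which is unchanged by reflection about the midpoint of $K_1$. This proves (b).

For (a), draw $(\w_1,\dots,\w_H)$ from its law. Then draw $\tilde\w_1$ independently from the conditional law of $\w_1$ given $\w_2,\dots,\w_H$. The prefixes $(\w_1,\w_2,\dots,\w_H)$ and $(\tilde\w_1,\w_2,\dots,\w_H)$ both have the original law. So, almost surely, the two models give the same survival probability to each of their initial segments. Regard the two prefixes as a query with $H+1$ items. Since $H\ge2$, the item at rank $H$ is a pivot, and all items are anchored.

The joint law of the $H+1$ feature vectors is absolutely continuous with respect to $\pi_1\otimes\pi_1\otimes\pi_2\otimes\dots\otimes\pi_H$, so their true scores have a joint density. Take $H+2$ independent queries of this kind. Almost surely, their true scores avoid the null sets in Propositions~\ref{prop:known} and~\ref{prop:unknown}. Hence $\theta'=\theta$, and all competing scores equal the true ones almost surely. \hfill$\square$

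\subsection{Proof of Corollary~\ref{cor:primitives}}

By absolute continuity, $\F'(\w_i)=\F(\w_i)$ almost surely at every rank. The scores and $\theta$ determine the joint law of the relevances and $T$, and hence that of $T$ and the terminal choice.

The scores also determine the beliefs, whose calibration is unaffected by our choice of origin. Let $\sigma_t^2:=\sigma_\eta^2(\nu+t+1)/(\nu+t)$ be the predictive variance, and let $\xi$ be standard Gaussian. The myopic margin is $\kappa_t=\sigma_td_t$, where $d_t$ solves $\sigma_t\mathbb E(\xi-d_t)^+=c$ \citep{ma2026}. Differentiating gives
\[
\partial_c\kappa_t=-\frac1{\Pr(\xi>d_t)}=-\frac{\sigma_t\,\gamma(d_t)}{c},\qquad\gamma(d):=\mathbb E[\xi-d\mid\xi>d].
\]
The Gaussian mean excess $\gamma$ is decreasing. Since $\sigma_2<\sigma_1$, we have $d_2<d_1$ and $\gamma(d_2)>\gamma(d_1)$. Moreover, $(\nu+t)\sigma_t=\sigma_\eta\sqrt{(\nu+t)(\nu+t+1)}$ increases in $t$. Hence
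\[
b_2-b_1=(\nu+2)(\alpha_3-\alpha_2)+(\nu+2)\kappa_2-(\nu+1)\kappa_1
\]
is strictly decreasing in $c$ and identifies it. The value of $b_1$ then identifies $x_b-m_0$ through \eqref{eq:budget}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:four}(a)}

Subtract the page shock from the relevances and from the outside option, and let $\xi$ be the shifted outside option. A session with $b_1,b_2,b_3>0$ reaches rank four when $(x_1,x_2,x_3)$ lies in the interior of the random polytope $K:=K_3+\xi\one$. For other sessions, let $K$ be empty. Thus
\[
\Pr(T\ge4\mid z)=S(z_1,z_2,z_3),\qquad S:=W*\phi,\qquad W(x):=\Pr(x\in K).
\]
Let $\Sigma$ be the support of the measure $W(x)\,dx$. Let $B\in(0,\infty)$ be the essential supremum of $b_3$ on $\{K\ne\emptyset\}$. By Fubini's theorem, $K\setminus\Sigma$ is almost surely null, and hence empty. Call a nonempty $K$ \emph{typical} if $K\subset\Sigma$ and $b_3\le B$. Then $\Sigma$ is the closure of the union of the typical polytopes. The competing model also reaches rank four with positive probability, so Steps~1--3 apply to it as well.

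\paragraph{Step 1: Geometry of the support.}
On $K$ we have $\sum_{i\le3}(\max_jx_j-x_i)\le Y_3\le b_3$. It follows that, on $\Sigma$,
\begin{equation}\label{eq:support}
\max_ix_i-\min_ix_i\le B,\qquad |x_1-x_2|\le B-(x_2-x_3),\qquad -B\le x_3-\frac{x_1+x_2}2\le\frac B2.
\end{equation}
The outside option is bounded and the shock is independent of the type. So there is a sequence of typical polytopes with $b_3\to B$ and $\xi$ bounded. Their lowest vertices $(\xi,\xi,\xi-b_3)$ accumulate at a point
\begin{equation}\label{eq:corner}
(p,p,p-B)\in\Sigma.
\end{equation}

\paragraph{Step 2: $\Sigma$ is not invariant under $x_1\mapsto2p-x_1$.}
Consider a typical $K$, with $M_1=\max(\xi,x_1)$ and $Y_1=(\xi-x_1)^++\nu(x_1-\xi)^+$. Whenever $Y_1\le\min(b_1,b_2,b_3)$, the \emph{floor point} $(x_1,M_1,M_1+Y_1-b_3)$ belongs to $K$. By \eqref{eq:increment}, every $x\in K$ satisfies
\begin{equation}\label{eq:floor}
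x_3\ge M_2+Y_2-b_3\ge(M_1+Y_1-b_3)+|x_2-M_1|.
\end{equation}

Suppose $\Sigma$ is invariant. It has positive volume, so for some $\delta>0$ its sections at $x_1=p\pm\delta$ are the same nonempty set. This set is compact by \eqref{eq:support}. Let $(y_2,y_3)$ be a point of it with the least $y_3$. For either sign, approximate $(p\pm\delta,y_2,y_3)$ by points $x^n$ of typical polytopes. The floor points at $x_1^n$ lie in $\Sigma$ and are bounded, so their third coordinates have lower limit at least $y_3$. By \eqref{eq:floor}, $M_1^n\to y_2$.

With the plus sign, this gives $y_2\ge p+\delta$. With the minus sign, it follows that $\xi^n\to y_2$ and that eventually $x_1^n<\xi^n$. For $x_1\le\xi$, the floor point is $(x_1,\xi,2\xi-x_1-b_3)$. Now move from the floor point at $x_1^n$ to the one at $\min(\xi^n,p+\delta)$. This lowers $Y_1$, so the new point is in the same polytope. Its first coordinate tends to $p+\delta$, and its third has upper limit at most $y_3-2\delta$. This contradicts the choice of $y_3$.

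\paragraph{Step 3: Only countably many pairs of distinct complex numbers satisfy $S(s,\cdot,\cdot)\equiv S(\tilde s,\cdot,\cdot)$.}
For such a pair, deconvolution in the last two variables gives
\[
\int W(x)\bigl[\phi(x_1-s)-\phi(x_1-\tilde s)\bigr]dx_1=0\qquad\text{for almost every }(x_2,x_3).
\]
Integrate over the square of half-width $\varepsilon$ around $(p,p-B)$, and divide by the mass of $W$ above this square. By \eqref{eq:corner} and \eqref{eq:support}, that mass is positive, finite, and confined to $|x_1-p|\le3\varepsilon$. Letting $\varepsilon\to0$ gives $\phi(p-s)=\phi(p-\tilde s)$. Hence $(s-p)^2-(\tilde s-p)^2=4\pi\mathrm in$ for an integer $n$.

If $n=0$, the pair lies on the line $s+\tilde s=2p$. If $n\ne0$, it lies on a smooth connected conic. If there were uncountably many pairs, one of these curves would contain uncountably many. By the identity theorem, $S(s,\cdot,\cdot)\equiv S(\tilde s,\cdot,\cdot)$ would then hold on that entire curve. Each conic is invariant under $\tilde s\mapsto2p-\tilde s$ and projects onto the whole $\tilde s$-plane. In either case, therefore, $S(\tilde s,\cdot,\cdot)\equiv S(2p-\tilde s,\cdot,\cdot)$ for all $\tilde s$. Deconvolution now contradicts Step~2.

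\paragraph{Step 4: An analytic relation between the scorers.}
Let $\pi$ be the law of the features of one candidate, and fix $\tau$ with $0<\Pr(\zeta<\tau)<1$. For the unsorted draws, define
\[
A_\tau:=\{\w:\Pr(\zeta>\tau\mid\w)>0\},\qquad
E_\tau:=\Bigl\{(\w_2,\w_3):\Pr\bigl(\tau>\zeta_2>\zeta_3>\max_{j>3}\zeta_j\bigm|\w_2,\w_3\bigr)>0\Bigr\}.
\]
Both sets have positive measure, and $A_\tau$ increases to a set of full measure as $\tau$ decreases. The top three feature vectors have a positive density on $A_\tau\times E_\tau$ with respect to $\pi^{\otimes3}$. So, almost everywhere on that set,
\begin{equation}\label{eq:match}
S\bigl(\F(\w_1),\F(\w_2),\F(\w_3)\bigr)=S'\bigl(\F'(\w_1),\F'(\w_2),\F'(\w_3)\bigr).
\end{equation}
By \eqref{eq:support}, $S$ tends to zero as its first real argument diverges. It is therefore a nonconstant analytic function of that argument. For fixed $(\w_2,\w_3)$, the left side of \eqref{eq:match} thus has no atoms. Hence $\F'(\w)$ has no atoms on any $A_\tau$, and so none at all.

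Let $Z\subset\C^2$ be the set of $(s,s')$ such that
\[
S\bigl(s,\F(\w_2),\F(\w_3)\bigr)=S'\bigl(s',\F'(\w_2),\F'(\w_3)\bigr)\qquad\text{for almost all }(\w_2,\w_3)\in E_\tau.
\]
By continuity, this is the same as requiring equality on the support of the joint law of the four scores. So $Z$ is the common zero set of a family of entire functions, and hence an analytic set. By \eqref{eq:match}, it contains $(\F(\w),\F'(\w))$ for almost every $\w\in A_\tau$.

By Fubini's theorem, the zero set of a nonzero analytic function on $\R^2$ is null for any product of atomless laws. Consequently, if $(s,s')$ and $(\tilde s,s')$ both lie in $Z$, then $S(s,\cdot,\cdot)\equiv S(\tilde s,\cdot,\cdot)$. By Step~3, only countably many pairs $s\ne\tilde s$ can share a partner in $Z$. The same holds with the two coordinates exchanged.

\paragraph{Step 5: The relation is affine.}
By Step~4, $Z$ contains no horizontal or vertical line. A proper analytic subset of $\C^2$ is a countable union of points and closed irreducible curves. Each such curve is the image of a connected Riemann surface under a holomorphic map that is injective off a discrete set \citep{chirka1989}. Take one curve in $Z$. Both coordinates are nonconstant on its Riemann surface, so they are open maps with countable fibers. If either took the same value at two points, openness would produce uncountably many pairs that share a partner. So both are injective. The curve is therefore the graph of an injective holomorphic function $\chi$ on a domain $U\subset\C$.

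The graph is closed in $\C^2$, so $|\chi|\to\infty$ at every boundary point of $U$ in $\C$. Near such a point, $1/\chi$ extended by zero outside $U$ is continuous and not identically zero. Rad\'o's theorem states that a continuous function that is holomorphic off its zero set is holomorphic \citep[Chapter 12]{rudin1987}. Every boundary point of $U$ is thus isolated in $\C\setminus U$ and is a pole of $\chi$. So $\chi$ is an injective meromorphic function on $\C$, that is, a M\"obius map.

Suppose $\chi$ has a finite pole. For suitable real $y,y'\in\R^2$, the entire function $S'(s',y')=S(\chi^{-1}(s'),y)$ then has a finite limit as $s'\to\infty$. It is constant by Liouville's theorem, although it is positive on the real line and tends to zero there. Hence $\chi(s)=\lambda s+a$ with $\lambda\ne0$.

Two distinct lines in $Z$ would again give uncountably many pairs that share a partner. Since $\F(\w)$ has no atoms, $Z$ consists of exactly one line and a countable set, and $\F'=\lambda\F+a$ almost everywhere on $A_\tau$. In particular, $\lambda$ and $a$ are real. The sets $A_\tau$ are nested, so the same relation holds $\pi$-almost everywhere. By \eqref{eq:match} and analyticity, $S(z)=S'(\lambda z+a\one)$ for all $z\in\R^3$.

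\paragraph{Step 6: The slope is one.}
Let $z\to\infty$ along a ray orthogonal to $\one$. By \eqref{eq:support}, $\Sigma$ lies within a bounded distance of the diagonal, and $W$ has positive mass on some bounded set. These facts give upper and lower bounds showing that $\log S(z)\sim-\|z\|^2/2$. Likewise, $\log S'(\lambda z+a\one)\sim-\lambda^2\|z\|^2/2$. So $\lambda=\pm1$, and deconvolution gives $\Sigma'=\lambda\Sigma+a\one$.

By \eqref{eq:support} and \eqref{eq:corner}, the function $x_3-(x_1+x_2)/2$ has minimum $-B$ on $\Sigma$ and is at most $B/2$ there. The same holds on $\Sigma'$ with $B'$. If $\lambda=-1$, then $B\le B'/2$ and $B'\le B/2$, which is impossible. Hence $\F'=\F+a$ almost surely. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:four}(b)}

\paragraph{Step 1: The population.}
There is no page shock, and all users have $\nu=1$ and $b_1=1$. Draw $(p,q)$ uniformly from the triangle $\{p<0,\ p<q<1+2p\}$, which has area $1/2$, and put $\xi:=(2p+q)/6$. With probability $1/2$, the user has $x_b=\xi$ and $b_2=(q-p)/3\in(0,1/3)$. Otherwise she has $x_b=-\xi$ and $b_2=-1$. In both cases, $b_t=-t$ for $t\ge3$. Thus $\Pr(T=3)>0$ and $\Pr(T\ge4)=0$.

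A user passes rank one when $|x_1-x_b|<1$. Since $x_b$ is symmetrically distributed, the probability of this event is an even function of $x_1$.

Only users of the first kind can pass rank two, and for them only the second budget binds. Put $s:=x_1+x_2$ and $r:=3|x_1-x_2|$. Their regret is $Y_2=\max\{2\xi-s,\ (s-2\xi+r)/2\}$, so they pass exactly when $p<s$ and $q>s+r$. Within the triangle, this event is empty or a right triangle with legs $1-|s|-r$ and $(1-|s|-r)/2$. Its vertical leg lies on $p=\min(s,0)$. Therefore
\[
\Pr(T>2\mid x_1,x_2)=\tfrac14\Bigl(\bigl(1-|x_1+x_2|-3|x_1-x_2|\bigr)^+\Bigr)^2.
\]
This is also unchanged by $x\mapsto-x$. Convolution with $\phi$ preserves the symmetry, so the scores $z$ and $-z$ give the same distribution of depth.

\paragraph{Step 2: These users are optimizing.}
Each type has strictly decreasing budgets. For a given type, set $b_0=2$, $m_0=x_b$, $v_0=\sigma_\eta^2$, and $c=\sigma_\eta$, and let $\kappa_t$ be the myopic margins, which are then proportional to $\sigma_\eta$. Solve \eqref{eq:budget} for $t=0,\dots,N-1$ to obtain $\alpha_1,\dots,\alpha_N$. Since
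\[
b_t-b_{t+1}=(\nu+t+1)(\alpha_{t+1}-\alpha_{t+2})+O(\sigma_\eta),
\]
the rank shifts decrease when $\sigma_\eta$ is small. Inspection in rank order is then optimal by the rank-order dominance lemma of \citet{ma2026}, whose proof uses only that the shifts decrease.

The expected net gain from one more inspection is positive exactly when $Y_t<b_t$. Regret never falls and the budgets decrease, so once this gain is nonpositive it remains so. This is the monotone case of optimal stopping, in which the myopic rule is optimal \citep{chow1971}. Since $b_0>0$, the user inspects rank one. \hfill$\square$

\end{document}
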